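# The Exact Rate of Gaussian Approximation for the Metric Auto-Covariance of Time-Varying Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis for curves in a metric space rests on the metric auto-covariance function. Dubey and Müller (2020) showed that its sample version is asymptotically Gaussian when the curves are $\alpha$-Hölder continuous with a square integrable Hölder constant. We determine how fast this limit is approached. For $0<\alpha<1$, the worst-case Prokhorov and Wasserstein distances to the limit, taken in the uniform norm, have exact order $n^{-\alpha/(2\alpha+2)}$, with no logarithmic factor. The upper bound holds in every bounded separable metric space, under a weaker condition that admits jumps. The lower bound is attained by real-valued curves. The proof uses a Gaussian coupling that is steered by a barrier function, in the spirit of Spencer's discrepancy theorem. We also give a necessary and sufficient condition on the tail of the Hölder constant for the limit theorem to hold throughout the corresponding class of processes. It asks for slightly more than a logarithmic moment.

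KEY WORDS: Discrepancy, Functional Data Analysis, Metric Covariance, Object Data, Prokhorov Distance, Strong Approximation, $U$-Processes.

## 1. Introduction

Samples of evolving networks, distributions or covariance matrices can be treated as samples of curves in a metric space. For such data, Dubey and Müller (2020) defined an auto-covariance function $C$ from pairwise distances and estimated it by a $U$-statistic $\hat C$. Their Theorem 1 states that $\sqrt n(\hat C-C)$ converges weakly to a Gaussian process, provided the curves are Hölder continuous and the Hölder constant has a finite second moment. Their results on eigenfunctions and principal components build on this theorem. It leaves open how accurate the Gaussian approximation is, and how much of the moment condition is needed.

Later work proves a limit theorem for a related covariance surface under the same Hölder condition (Dubey and Müller, 2022), and transfers uniform limit theorems from covariance kernels to eigenfunctions (Holzmann and Wilk, 2026). Rates of weak convergence in function spaces are a classical topic (Paulauskas and Račkauskas, 1989). Kutta and Kokoszka (2025) obtain a polynomial Prokhorov rate, with an unspecified exponent, for partial sums of dependent functional data. For bounded function classes with uniform entropy exponent $\nu$, Berthet and Mason (2006) obtain the coupling rate $n^{-1/(2+5\nu)}$ up to logarithms. The kernels studied here have $L^2$ entropy exponent $\nu=2/\alpha$, and our rate is $n^{-1/(2+\nu)}$.

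Such bounds are usually derived from a coupling in finite dimensions. Available tools include Yurinskii's coupling and its refinements (Yurinskii, 1977; Cattaneo et al., 2026) and couplings for high-dimensional $U$-statistics (Li et al., 2026). Closest to our approach is the martingale embedding of Eldan et al. (2020). Their Euclidean bound, applied on a grid, gives $n^{-\alpha/(2\alpha+4)}$ up to logarithms in the present problem. For probabilities of rectangles, nearly root-$n$ rates are now known (Chernozhukov et al., 2026; Lopes and Masini, 2026). Our lower bound shows that these rates do not extend to the metrics of weak convergence considered here.

Finding the exact order involves a specific obstacle. An approximately Gaussian coupling error with many coordinates has a maximum that exceeds its typical coordinate by a logarithmic factor. Random signings suffer the same loss in discrepancy theory, where Spencer (1985) showed that it can be avoided. We remove it by letting the coupling react to the error accumulated so far.

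This article has three aims. The first is to construct this coupling (section 3), after introducing the setting (section 2). The second is to derive from it the rate of convergence of $\hat C$, with a matching lower bound. The third is to identify the exact tail condition for the limit theorem itself. The latter two are carried out in section 4, which is followed by a discussion (section 5). All proofs are in section S1 of the supplement.

## 2. Metric Covariance

### 2.1. The estimator and its Gaussian limit

Let $(\Omega,d)$ be a bounded separable metric space, rescaled to have diameter at most 1. Let $X$ be an $\Omega$-valued process on $[0,1]$ with right-continuous paths, and let $X',X_1,\dots,X_n$ be independent copies of it. For $z=(s,t)\in[0,1]^2$ define
$$h_z(x,y)=\tfrac14\{d^2(x(s),y(t))+d^2(y(s),x(t))-d^2(x(s),x(t))-d^2(y(s),y(t))\}.$$
The metric auto-covariance, its estimator and the standardized error are
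$$C(z)=Eh_z(X,X'),\qquad \hat C(z)=\frac1{n(n-1)}\sum_{i\ne j}h_z(X_i,X_j),\qquad U_n=\sqrt n(\hat C-C).$$
The Hoeffding decomposition is $U_n=W_n+R_n$, where
$$W_n(z)=n^{-1/2}\sum_{i=1}^n g_z(X_i),\qquad g_z(x)=2\{Eh_z(x,X')-C(z)\}.$$

We write $Z$ for the centered Gaussian process with covariance $Eg_z(X)g_{z'}(X)$. The formula in the arXiv version of Dubey and Müller (2020) uses the unprojected kernel and should be replaced by this one. For a centered real-valued process, $\hat C$ is the usual sample covariance and $g_z(x)=x(s)x(t)-C(s,t)$.

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]^2$, which is measurable for our processes by right-continuity, and $\|\cdot\|_q$ is the norm of $L^q(P)$.

### 2.2. Regularity of the object trajectories

For $0<\alpha\le1$, the Hölder constant of $X$ is
$$G=\sup_{s\neq t}\frac{d(X(s),X(t))}{|s-t|^\alpha}.$$
Assumption (A4) of Dubey and Müller (2020) is $EG^2<\infty$. We work with the oscillations $\omega_I(x)=\sup_{s,t\in I}d(x(s),x(t))$ and assume the following.

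> **(B1)** There are $a>0$ and $M\ge1$ such that $E\omega_I^2(X)\le M|I|^{2a}$ for all closed intervals $I\subset[0,1]$.

Since $\omega_I\le1$, the condition $EG^p\le M$ with $0<p\le2$ implies (B1) with $a=p\alpha/2$. In particular, (A4) gives $a=\alpha$. Assumption (B1) also covers discontinuous curves. A network that changes only at the events of a point process with bounded mean intensity satisfies it with $a=1/2$.

**Lemma 1.** *(a) We have $|h_z|\le1/2$ and $|g_z|\le2$. If $z,z'\in I\times I'$ and $e=\omega_I+\omega_{I'}$, then*
$$|h_z(x,y)-h_{z'}(x,y)|\le e(x)+e(y),\qquad \|g_z(X)-g_{z'}(X)\|_2\le4\|e(X)\|_2 .$$
*(b) For every $A>0$ there is a constant $K_A$ such that, for any fixed set of at most $n^A$ points, the maximum of $|R_n|$ over this set exceeds $n^{-1/3}$ with probability at most $K_An^{-2}$.*

Under (B1), part (a) and the Kolmogorov–Chentsov theorem show that $Z$ has a continuous version. We always use this version.

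## 3. Gaussian Coupling in the Maximum Norm

The following result couples a sum of bounded vectors with a Gaussian vector, with a separate tolerance $b_j$ for each coordinate. The weights $\mu_j$ distribute the available precision among the coordinates. The covariance matrix may be singular.

**Proposition 1.** *Let $0<\zeta\le1/4$ and $n\ge2$. Let $\xi$ be a centered random vector in $[-1,1]^m$ with covariance matrix $\Sigma$. Suppose that positive numbers $\mu_j,\sigma_j,b_j$ satisfy*
$$\sum_{j=1}^m\mu_j\le1,\qquad \mu_j\ge\frac1n,\qquad \sigma_j^2\ge\max\Big(\Sigma_{jj},\frac1n\Big),\qquad b_j\ge n^{-1/4+\zeta},$$
*and, with $x_j=n\sigma_j^2\mu_j$,*
$$b_j\ge\sigma_j\min\big(x_j^{-1/4},\,x_j^{-\zeta}\big).\tag{1}$$
*Let $S$ be $n^{-1/2}$ times a sum of $n$ independent copies of $\xi$. Then $S$ can be coupled with $T\sim N(0,\Sigma)$ so that*
$$P(|S_j-T_j|>Kb_j\text{ for some }j)\le Kn^{-2},$$
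*where $K$ depends only on $\zeta$.*

For example, when $m=n$ all coordinates of $S-T$ can be kept below a constant, whereas independent $S$ and $T$ may differ by an amount of order $\sqrt{\log n}$.

As in Eldan et al. (2020), we write $S$ as a stochastic integral and drive $T$ with the same Brownian motion. The difference is that we rotate this Brownian motion adaptively, so as to slow down the coordinates of the error that come close to their tolerances. Walks of this kind and barrier functions are familiar from discrepancy theory and sparsification (Batson et al., 2012; Lovett and Meka, 2015; Bansal et al., 2022; Pesenti and Vladu, 2023). The additional constraint here is that both marginal laws must be preserved exactly. The rotation is supplied by a consequence of the Powers–Størmer inequality, in which $\|\cdot\|_{S_q}$ denotes a Schatten norm.

**Lemma 2.** *Let $m\le n$. Let $V$ be an $m\times n$ matrix, $\bar A$ a nonnegative definite $m\times m$ matrix and $R$ a matrix with $m$ columns. There is an $m\times n$ matrix $\tilde V$, depending measurably on $(V,\bar A,R)$, such that*
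$$\tilde V\tilde V^T=\bar A,\qquad \|R(V-\tilde V)\|_{S_2}^2\le\|R(VV^T-\bar A)R^T\|_{S_1}.$$

## 4. Estimation and Theory

Our main result is a strong approximation of $U_n$ at the rate
$$r_n=n^{-a/(2a+2)}.$$

**Theorem 1.** *Assume (B1) with $0<a<1$. For every $n\ge2$, an extension of the probability space carries a copy $Z_n$ of $Z$ such that*
$$P(\|U_n-Z_n\|>Kr_n)\le Kn^{-2},\qquad E\|U_n-Z_n\|\le Kr_n ,$$
*where $K$ depends only on $a$ and $M$.*

If (B1) holds for some exponent, it holds for all smaller ones. Theorem 1 therefore contains the weak convergence theorem of Dubey and Müller (2020) for every $\alpha\in(0,1]$. It extends that theorem to Hölder constants with any positive moment and to curves with jumps.

The rate comes from rare, rough curves. Under (A4), a fraction $N^{-2\alpha}$ of the curves may vary freely at $N$ time points. These curves affect $N^2$ entries of $\hat C$, and they are too few to produce Gaussian behavior once $nN^{-2\alpha}\le N^2$. The next result makes this precise.

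**Theorem 2.** *Let $0<\alpha\le1$, $0<p\le2$ and $a=p\alpha/2$. There are a constant $c>0$ and continuous processes with values in $[-1/2,1/2]$ for which the following statements hold, however $U_n$ is coupled with a copy $Z_n$ of $Z$.*

*(a) For a sequence of processes, one for each $n$, with $EG^p\le4$, we have $P(\|U_n-Z_n\|\ge cr_n)\to1$.*

*(b) If $a<1$, the same holds for one fixed process that satisfies (B1).*

*(c) For one fixed process with $EG^p<\infty$, we have $P(\|U_n-Z_n\|\ge cr_n/\log n)\to1$.*

For continuous curves, let $\delta_n(X)$ denote either the Prokhorov distance or the 1-Wasserstein distance between the laws of $U_n$ and $Z$ in the space of continuous functions on $[0,1]^2$.

**Corollary 1.** *Let $0<\alpha\le1$, $0<p\le2$, $p\alpha<2$ and $M\ge4$. Taking the supremum over all separable spaces of diameter at most 1 and all processes with $EG^p\le M$,*
$$\sup\delta_n(X)\asymp n^{-p\alpha/(2p\alpha+4)}.$$
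*In particular, under (A4) with $\alpha<1$ the exact order is $n^{-\alpha/(2\alpha+2)}$. For $\alpha=1$ and $p=2$, the supremum lies between $cn^{-1/4}$ and $K_\varepsilon n^{-1/4+\varepsilon}$ for every $\varepsilon>0$ and all large $n$.*

If no rate is required, polynomial moments of $G$ can be dispensed with. Square integrability of $G$ is the classical condition of Jain and Marcus (1975). In bounded spaces it can be replaced by the following condition on a random variable $\Gamma\ge1$.

> **(B2)** $\displaystyle\int_1^\infty\{P(\log\Gamma>u)/u\}^{1/2}\,du<\infty$.

This holds when $E(\log\Gamma)^{1+\varepsilon}<\infty$ for some $\varepsilon>0$, but it does not follow from $E\log\Gamma<\infty$.

**Theorem 3.** *Fix $0<\alpha\le1$ and a finite random variable $\Gamma\ge1$. If (B2) holds, then $U_n$ converges weakly to $Z$ for every process whose Hölder constant is stochastically dominated by $\Gamma$. If (B2) fails, there is a bounded real-valued process with $G\le\Gamma$ for which $\|U_n\|\to\infty$ in probability.*

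The sufficiency part applies the bracketing theorem of Ossiander (1987), following the route that Dubey and Müller (2020) take through Arcones and Giné (1993). The converse shows that this route loses nothing.

## 5. Discussion

Theorem 1 bounds the error of the Gaussian approximation for all Lipschitz functionals of $U_n$ at once. The constants do not involve the dimension, entropy or curvature of $\Omega$, and $d^2$ need not be of negative type. By Theorem 2, the worst case already occurs for ordinary functional data, so general metric spaces carry no additional cost under (A4).

Some cases remain open. At the endpoint $\alpha=1$, $p=2$ we obtain the exponent $1/4$ but not the exact order, because Proposition 1 requires tolerances above $n^{-1/4}$. When $G$ has more than two moments, Theorem 1 still applies, but we do not claim that its rate is optimal. Our results also assume independent and fully observed curves. Dependent or discretely observed object trajectories are natural next cases.

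## Supplement

### S1. Proofs

The constants $K$ and $c$ may change from line to line. For vectors and matrices, $|\cdot|_\infty$ is the largest absolute entry. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms.

#### Proof of Lemma 1

(a) The bounds on $h_z$ and $g_z$ follow from $d\le1$. For $s,s'\in I$ and $t,t'\in I'$,
$$|d^2(x(s),y(t))-d^2(x(s'),y(t'))|\le2\{\omega_I(x)+\omega_{I'}(y)\}.$$
Applying this to the four terms of $h_z$ gives the first inequality. The second follows because $g_z-g_{z'}$ is twice a centered conditional expectation of $h_z-h_{z'}$.

(b) Put $\tilde h(x,y)=h_z(x,y)-C(z)-\{g_z(x)+g_z(y)\}/2$, so that
$$R_n(z)=\frac{2}{\sqrt n(n-1)}\sum_j\sum_{i<j}\tilde h(X_i,X_j).$$
The inner sums are martingale differences in $j$. Given $X_j$, each is a sum of independent, centered, bounded variables. Two applications of Burkholder's inequality give $\|R_n(z)\|_q\le K_qn^{-1/2}$ for every $q\ge2$. Now use Markov's inequality with $q=6(A+2)$ and a union bound. ∎

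#### Proof of Lemma 2

Let $V_0=(\bar A^{1/2},0)$ be of size $m\times n$, and put $F=RVV^TR^T$ and $F'=R\bar AR^T$. A singular value decomposition provides, measurably, an orthogonal matrix $O$ with
$$\operatorname{tr}\{(RV)^TRV_0O\}=\|(RV)^TRV_0\|_{S_1}=\|F^{1/2}F'^{1/2}\|_{S_1}\ge\operatorname{tr}(F^{1/2}F'^{1/2}).$$
For $\tilde V=V_0O$ this gives $\|R(V-\tilde V)\|_{S_2}^2\le\|F^{1/2}-F'^{1/2}\|_{S_2}^2$. The right side is at most $\|F-F'\|_{S_1}$ by the inequality of Powers and Størmer (1970), which holds for all nonnegative definite $F,F'$. ∎

#### Proof of Proposition 1

The assumptions imply $m\le n$. In this proof, constants depend only on $\zeta$.

*Step 1. A stochastic integral for $S$.* Let $k_0=\lceil5\log_2n\rceil$. Take $n$ complete binary trees of depth $k_0$ and place independent copies of $\xi$ on all their leaves. Label each node by the average of the leaves below it. Let $B$ be an independent $n$-dimensional Brownian motion on $[0,k_0]$. We use the filtration generated by $B$ and the trees, with the trees known at time 0.

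Descend tree $i$ from its root, choosing the child at step $k$ according to the sign $\epsilon_{ki}$ of $B_i(k)-B_i(k-1)$. The leaves reached are independent copies of $\xi$, and we let $S$ be their normalized sum. Step $k$ changes the label by $\epsilon_{ki}v_{ki}$, where $v_{ki}$ is half the difference of the labels of the two children. The vector $v_{ki}$ is known at time $k-1$. Since the path is independent of the labels,
$$|v_{ki}|_\infty\le1,\qquad Ev_{ki}v_{ki}^T=p_k\Sigma,\qquad p_k=2^{k-k_0-1}.$$

We represent the signs as in Bass (1983). For a scalar Brownian motion $b$, Itô's formula gives
$$\operatorname{sign}b_1=\int_0^1\gamma_u\,db_u,\qquad \gamma_u^2=\frac{2}{\pi(1-u)}\exp\Big(-\frac{b_u^2}{1-u}\Big).$$
A Gaussian integral shows that $\|\gamma_u^2\|_q\le(1-u)^{-1+1/(2q)}$ for $q\ge1$. Hence
$$\int_0^1E\gamma_u^2\,du=1,\qquad \int_0^1\|\gamma_u^2\|_q\,du\le2q.\tag{2}$$

For $t\in[k-1,k)$, let $\gamma_{ti}$ be the corresponding integrand for $\epsilon_{ki}$. It is independent of $v_{ki}$. Let $V_t$ be the matrix with columns $n^{-1/2}\gamma_{ti}v_{ki}$. Then
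$$S=S^0+\int_0^{k_0}V_t\,dB_t ,$$
where $S^0$ is the normalized sum of the root labels and has covariance $2^{-k_0}\Sigma$. For each $t$, the matrix $V_tV_t^T$ is a sum of $n$ i.i.d. terms. Its mean is $\nu_t\Sigma$, where $\nu_t=p_kE\gamma_{t1}^2$ and $\int\nu_t\,dt=1-2^{-k_0}$. Put
$$\Delta_t=V_tV_t^T-\nu_t\Sigma.$$

*Step 2. The barrier.* Let $\varepsilon=\zeta/2$, $\rho=n^{\varepsilon}$ and $\psi(u)=(1-u^2)^{-2/\varepsilon}$ for $|u|<1$. Then $|\psi'|\le K\psi^{1+\varepsilon/2}$ and $\psi''\le K\psi^{1+\varepsilon}$. Let $\beta\ge1$ be a constant to be fixed in Step 4. No constant below depends on $\beta$.

For $y\in\mathbb R^m$ with $|y_j|<\beta b_j$ for all $j$, define
$$\psi_j=\psi\Big(\frac{y_j}{\beta b_j}\Big),\qquad w_j=\mu_j\psi_j,\qquad \lambda_j=\frac{w_j\psi_j^{\varepsilon}}{b_j^2},\qquad \Psi(y)=\sum_jw_j .$$
We have $\Psi(0)\le1$, the Hessian of $\Psi$ is diagonal, and
$$\partial_j^2\Psi\le K\beta^{-2}\lambda_j,\qquad |\partial_j\Psi|\le K(w_j\lambda_j)^{1/2}.\tag{3}$$
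On the compact set $\mathcal K=\{\Psi\le2\}$ we have $1\le\psi_j\le2n$, and so $\sum_j\lambda_j\le4n^{1/2-3\zeta/2}$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_j\lambda_j+\rho|\nabla\Psi|_1^2\le\Theta:=Kn^{1/2-\zeta}\quad\text{on }\mathcal K.\tag{4}$$

Call $j$ *active* at $y$ if $\psi_j^{1/8}\ge\sigma_j^2/(b_j^2\sqrt{x_j})$. Since $\varepsilon\le1/8$, an active index satisfies
$$\frac{\lambda_j\sigma_j}{\sqrt n}=\mu_j^{3/2}\psi_j^{1+\varepsilon}\frac{\sigma_j^2}{b_j^2\sqrt{x_j}}\le\mu_j^{1/4}w_j^{5/4}.\tag{5}$$
By (1), every index with $x_j\ge1$ is active. An inactive index therefore has $x_j<1$ and $\sigma_j^2/b_j^2\le x_j^{2\zeta}$, whence $\psi_j\le x_j^{-4}$. It follows that
$$\lambda_j\sigma_j^2\le w_jx_j^{2\zeta-4\varepsilon}=w_j\quad\text{for inactive }j.\tag{6}$$

Let $R(y)$ be the matrix whose rows are $\sqrt{\lambda_j}$ times the $j$th unit vector, for active $j$, together with the row $\sqrt\rho\,\nabla\Psi(y)^T$. For symmetric matrices $\Delta$, define
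$$\|\Delta\|_*=\sup_{y\in\mathcal K}\|R(y)\Delta R(y)^T\|_{S_1},\qquad 
\mathcal N(\Delta)=\Big\{\sum_{j,l}\mu_j\mu_l\Big(\frac{\sqrt n\,\Delta_{jl}}{\sqrt{\sigma_j\sigma_l}}\Big)^8\Big\}^{1/8}.$$
We claim that
$$\|\Delta\|_*\le3\mathcal N(\Delta)+2\Theta|\Delta|_\infty,\qquad \|vv^T\|_*\le\Theta|v|_\infty^2.\tag{7}$$

The second inequality follows from $\|R vv^TR^T\|_{S_1}=|Rv|^2$ and (4). For the first, let $F$ be the block of $R\Delta R^T$ with entries $\sqrt{\lambda_j\lambda_l}\,\Delta_{jl}$, where $j$ and $l$ are active. Let $\mathsf w$ be the diagonal matrix of the corresponding $w_j$. Hölder's inequality for Schatten norms gives
$$\|F\|_{S_1}\le\|\mathsf w^{1/4}\|_{S_4}^2\,\|\mathsf w^{-1/4}F\mathsf w^{-1/4}\|_{S_2}.$$
The first factor is at most $\Psi^{1/2}$. By (5) and Hölder's inequality with exponents $4/3$ and $4$, the square of the second factor is at most
$$\sum_{j,l}(w_jw_l)^{3/4}(\mu_j\mu_l)^{1/4}\frac{n\Delta_{jl}^2}{\sigma_j\sigma_l}\le\Psi^{3/2}\mathcal N(\Delta)^2 .$$
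Thus $\|F\|_{S_1}\le2^{5/4}\mathcal N(\Delta)$. The remaining row and column of $R\Delta R^T$ have trace norm at most
$$\Big\{2\sqrt\rho\,|\nabla\Psi|_1\Big(\sum_j\lambda_j\Big)^{1/2}+\rho|\nabla\Psi|_1^2\Big\}|\Delta|_\infty\le2\Theta|\Delta|_\infty .$$
This proves (7).

*Step 3. The total cost.* Define
$$c_t=\|\Delta_t\|_*+8\nu_t+2\Theta|\Delta_t|_\infty .$$
We show that, for a constant $K_1$,
$$P\Big(\int_0^{k_0}c_t\,dt>K_1\Big)\le Kn^{-4}.\tag{8}$$

Fix $t\in[k-1,k)$ and indices $j,l$, and put $\sigma=\min(\sigma_j,\sigma_l)$. The product of the $j$th and $l$th coordinates of $v_{ki}$ has second and eighth moments at most $p_k\sigma^2$. Rosenthal's inequality and $n\sigma^2\ge1$ give
$$\|(\Delta_t)_{jl}\|_8\le K\|\gamma_{t1}^2\|_8\big\{n^{-1/2}(p_k\sigma^2)^{1/2}+n^{-7/8}(p_k\sigma^2)^{1/8}\big\}\le K\|\gamma_{t1}^2\|_8\,p_k^{1/8}\,\frac{\sigma}{\sqrt n}.$$
By Jensen's inequality, (2) and $\sum_kp_k^{1/8}\le K$, we obtain
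$$\int_0^{k_0} E\mathcal N(\Delta_t)\,dt\le K.\tag{9}$$

Now let $q=8/\zeta$. Each entry of $\Delta_t$ has $L^q$ norm at most $Kn^{-1/2}\|\gamma_{t1}^2\|_q$, and there are at most $n^2$ entries. Hence
$$\Theta\,\big\||\Delta_t|_\infty\big\|_q\le Kn^{-3\zeta/4}\|\gamma_{t1}^2\|_q .\tag{10}$$

Next we use the decomposition of Yurinskii (1974). Reveal the $n$ independent summands of $V_tV_t^T$ one at a time. This writes $\|\Delta_t\|_*-E\|\Delta_t\|_*$ as a sum of martingale differences. By the triangle inequality and (7), the $i$th difference is bounded by $n^{-1}\Theta(\gamma_{ti}^2+E\gamma_{ti}^2)$. Burkholder's inequality yields
$$\big\|\,\|\Delta_t\|_*-E\|\Delta_t\|_*\big\|_q\le Kn^{-\zeta}\|\gamma_{t1}^2\|_q.\tag{11}$$

By (2), (7), (9) and (10), we have $\int E\|\Delta_t\|_*\,dt\le K$. By (2), (10), (11) and Minkowski's inequality, $\int c_t\,dt$ is therefore at most a constant plus a variable with $L^q$ norm at most $Kk_0n^{-3\zeta/4}\le Kn^{-\zeta/2}$. Markov's inequality gives (8).

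*Step 4. The coupling.* By compactness, there is $\eta>0$ such that $y,y'\in\mathcal K$ and $|y-y'|\le\eta$ imply
$$\lambda_j(y')\le2\lambda_j(y)\ \text{ for all }j,\qquad \rho|\nabla\Psi(y')-\nabla\Psi(y)|^2\le\min_j\lambda_j(y).\tag{12}$$

We construct $\tilde V_t$ and the error $D_t=\int_0^t(V_u-\tilde V_u)\,dB_u$ together. Start with the reference point $y=0$. Let $\tilde V_t$ be given by Lemma 2 for $(V_t,\nu_t\Sigma,R(y))$. Whenever $|D_t-y|$ reaches $\eta$, reset $y$ to $D_t$. From the first time $\tau$ at which $\Psi(D_t)=2$ onwards, use $\tilde V_t=((\nu_t\Sigma)^{1/2},0)$.

The resetting times cannot accumulate. Indeed, $\|V_t-\tilde V_t\|_{S_2}^2\le2\operatorname{tr}(V_tV_t^T+\nu_t\Sigma)$ is integrable, so $D$ would have a limit at any accumulation time.

The martingale $\int\tilde V\,dB$ has deterministic quadratic variation and is therefore Gaussian. With an independent $T^0\sim N(0,2^{-k_0}\Sigma)$, we obtain
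$$T=T^0+\int_0^{k_0}\tilde V_t\,dB_t\sim N(0,\Sigma).$$

Let $Q_t=V_t-\tilde V_t$, with rows $Q_{tj}$, and let $t<\tau$. Every row satisfies $|Q_{tj}|^2\le4\nu_t\sigma_j^2+2|\Delta_t|_\infty$. Use this bound with (4) and (6) for the inactive rows, and use Lemma 2 for the rows of $R(y)$. This gives
$$\sum_j\lambda_j(y)|Q_{tj}|^2+\rho|\nabla\Psi(y)^TQ_t|^2\le c_t .\tag{13}$$

By (12) and (13),
$$|\nabla\Psi(D_t)^TQ_t|^2\le2|\nabla\Psi(y)^TQ_t|^2+\frac2\rho\sum_j\lambda_j(y)|Q_{tj}|^2\le\frac{2c_t}{\rho}.$$
Itô's formula, together with (3), (12) and (13), now shows that
$$\Psi(D_{t\wedge\tau})\le1+K\beta^{-2}\int_0^{k_0}c_u\,du+\mathcal M_t ,$$
where $\mathcal M$ is a continuous martingale that starts at 0 and has quadratic variation at most $2\rho^{-1}\int c_u\,du$.

Choose $\beta$ so that $K\beta^{-2}K_1\le1/2$. On the event $\int c_u\,du\le K_1$, the barrier value 2 can be reached only if $\sup_t\mathcal M_t\ge1/2$. By (8) and the exponential inequality for continuous martingales,
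$$P(\tau\le k_0)\le Kn^{-4}+\exp\{-\rho/(16K_1)\}\le Kn^{-4}.$$
Outside this event, $|(D_{k_0})_j|<\beta b_j$ for all $j$.

Finally, $S-T=D_{k_0}+S^0-T^0$. Each coordinate of $S^0-T^0$ has variance at most $2n^{-5}$. By Chebyshev's inequality, $|S^0_j-T^0_j|\le b_j$ for all $j$ outside an event of probability at most $2n^{-7/2}$. ∎

#### Proof of Theorem 1

Constants now depend only on $a$ and $M$. By enlarging $K$ we may assume that $n$ is large. Define $L$ by $2^{(2a+2)L}=n$, so that $r_n=2^{-aL}$, and put
$$\zeta=\frac{\min(a,1-a)}{12},\qquad J=\lceil(1+a/4)L\rceil,\qquad J'=\lceil a^{-1}\log_2n\rceil .$$
Partition $[0,1]^2$ into nested dyadic squares, half-open except at the upper and right edges. Let $z_\ell$ be the lower left corner of the square of side $2^{-\ell}$ that contains $z$.

*Step 1. Coupling on a grid.* Form a vector $\xi\in[-1,1]^m$ as follows. At level 0 it has the single coordinate $g_{(0,0)}(X)/4$. At level $1\le\ell\le J$ it has the $4^\ell$ coordinates $\{g_{z_\ell}(X)-g_{z_{\ell-1}}(X)\}/4$. To each coordinate of level $\ell$ assign
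$$\sigma_\ell=4\sqrt M\,2^{-a\ell},\qquad \mu_\ell=\tfrac12(1-2^{-\zeta})\,4^{-\ell}\,2^{-\zeta|\ell-L|},\qquad b_\ell=K_0r_n2^{-\zeta|\ell-L|},$$
with a constant $K_0\ge1$. By Lemma 1(a) and (B1), the variance of such a coordinate is at most $\sigma_\ell^2$. The weights sum to at most 1.

We verify the other conditions of Proposition 1. For $\ell\le J$ we have $2^{\zeta|\ell-L|}\le2^{\zeta L}\le n^{\zeta/2}$, and $4^J\le4n^{1-3a/8}$. Hence $\mu_\ell\ge1/n$ and $\sigma_\ell^2\ge1/n$ for large $n$. Since $r_n\ge n^{-1/4+(1-a)/8}$, we also have $b_\ell\ge n^{-1/4+\zeta}$.

The number $x_\ell=n\sigma_\ell^2\mu_\ell$ is a constant multiple of $2^{(2a+2)(L-\ell)-\zeta|\ell-L|}$. Therefore
$$\sigma_\ell x_\ell^{-1/4}\le Kr_n2^{-(L-\ell)\{(1-a)/2-\zeta/4\}}\quad(\ell\le L),$$
$$\sigma_\ell x_\ell^{-\zeta}\le Kr_n2^{-(\ell-L)(a-5\zeta)}\quad(\ell>L).$$
Both decay exponents are at least $\zeta$, so (1) holds when $K_0$ is large enough.

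Proposition 1 gives a joint law for $(S,T)$. By the transfer theorem (Kallenberg, 2002, Theorem 6.10), we can realize $T$ on an extension of the space carrying $X_1,\dots,X_n$. A second application yields a continuous copy $Z_n$ of $Z$ whose corresponding vector of increments is $T$. Summing the increments over the levels gives
$$\sup_z|W_n(z_J)-Z_n(z_J)|\le K\sum_{\ell=0}^Jb_\ell\le Kr_n\tag{14}$$
outside an event of probability at most $Kn^{-2}$.

*Step 2. Remainders.* Each of the following four bounds fails with probability at most $Kn^{-2}$. The number of squares at level $J'$ is polynomial in $n$.

First, on a square $I\times I'$ of level $J'$, the function $e$ of Lemma 1 satisfies $0\le e\le2$ and $\|e(X)\|_2\le K/n$. Bernstein's inequality gives $\sum_ie(X_i)\le K\log n$ for all these squares simultaneously. By Lemma 1(a),
$$\sup_z|U_n(z)-U_n(z_{J'})|\le Kn^{-1/2}\log n .$$

Second, Lemma 1(b) gives
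$$\sup_z|U_n(z_{J'})-W_n(z_{J'})|\le n^{-1/3}.$$

Third, Bernstein's inequality and Lemma 1(a) give
$$\sup_z|W_n(z_{J'})-W_n(z_J)|\le K\big(2^{-aJ}\sqrt{\log n}+n^{-1/2}\log n\big).$$

Fourth, the largest increment $|Z_n(z_\ell)-Z_n(z_{\ell-1})|$ exceeds $K2^{-a\ell}\sqrt{\ell+\log n}$ with probability at most $2^{-\ell}n^{-2}$. Summing over $\ell>J$ and using continuity,
$$\sup_z|Z_n(z)-Z_n(z_J)|\le K2^{-aJ}\sqrt{\log n}.$$

Since $r_n\ge n^{-1/4}$ and $2^{-aJ}\le r_n2^{-a^2L/4}$, all four bounds are $o(r_n)$. Together with (14), this proves the probability bound.

For the expectation, note that $\|U_n\|\le\sqrt n$, and that the same chaining gives $E\|Z\|^2\le K$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Kn^{-1/2}$. ∎

#### Proof of Theorem 2

We use the lattice argument of Zhai (2018), applied to suitable linear functionals of the covariance surface.

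*Step 1. The processes.* For a dyadic interval $I$, let $\Lambda_I$ be the tent function that equals 1 at the midpoint of $I$ and vanishes outside $I$. Let $c_I(\phi)$ be the value of $\phi$ at the midpoint minus the average of its values at the two endpoints. Then $c_I(\Lambda_{I'})=1\{I=I'\}$ for all dyadic intervals $I,I'$.

For $k\ge0$, put $N=2^k$. Let $I_1,\dots,I_{2N}$ be the dyadic intervals of length $1/(2N)$, and let $H$ be an $N\times N$ Hadamard matrix. A *curve of type $k$* is
$$X=\frac12\sum_{i=1}^N\big(\epsilon H_{Ui}\Lambda_{I_i}+\epsilon'H_{U'i}\Lambda_{I_{N+i}}\big),$$
where the signs $\epsilon,\epsilon'$ and the indices $U,U'\in\{1,\dots,N\}$ are independent and uniform. Such a curve satisfies
$$|X(s)-X(t)|\le\min(1,2N|s-t|),\qquad G\le(2N)^\alpha.\tag{15}$$
Let $X$ be of type $k$ with probability $\pi_k$, and let $X=0$ with the remaining probability. Then $X$ is centered.

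*Step 2. A lower bound at one level.* Suppose that $k=k(n)\to\infty$, $N\le n$ and $0<n\pi_k\le N^2$. For a function $\phi$ on $[0,1]^2$, define
$$\phi_{uv}=N^{-2}\sum_{i,j=1}^NH_{ui}H_{vj}\,(c_{I_i}\otimes c_{I_{N+j}})(\phi),\qquad 1\le u,v\le N.$$
Let $\mathcal G$ be the grid of mesh $1/(4N)$. Parseval's identity gives
$$\sum_{u,v}\phi_{uv}^2\le16\max_{\mathcal G}\phi^2.\tag{16}$$

For $\phi(s,t)=X(s)X(t)$, biorthogonality yields
$$\phi_{uv}=\tfrac14\epsilon\epsilon'\,1\{X\text{ has type }k,\ U=u,\ U'=v\}.$$
These variables are centered and uncorrelated, with variance $\varsigma^2=\pi_k/(16N^2)$. Hence the $(Z_n)_{uv}$ are i.i.d. $N(0,\varsigma^2)$. The $(W_n)_{uv}$, on the other hand, lie in the lattice $(4\sqrt n)^{-1}\mathbb Z$, whose spacing is at least $\varsigma$.

A standard normal variable has absolute value in $[1/4,1/2]$ with probability greater than $1/9$. So, with probability tending to 1, at least $N^2/9$ of the $(Z_n)_{uv}$ are at distance at least $\varsigma/4$ from the lattice. This event depends on $Z_n$ alone. On it, (16) gives
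$$\max_{\mathcal G}|W_n-Z_n|\ge\sqrt{\pi_k}/192 .$$
By Lemma 1(b), for every coupling,
$$P\big(\|U_n-Z_n\|\ge\sqrt{\pi_k}/192-n^{-1/3}\big)\to1.\tag{17}$$

*Step 3. The weights.* Let $k(n)$ be the least integer with $2^{(2a+2)k}\ge n$. Then $2^{-ak(n)}\ge r_n/2$, and Step 2 applies whenever $0<\pi_k\le2^{-2ak}$ at $k=k(n)$.

For (a), take $\pi_k=2^{-2ak}$ at $k=k(n)$ and $\pi_k=0$ otherwise. By (15), $EG^p\le2^{p\alpha}\le4$.

For (b), take $\pi_k=(1-2^{-2a})2^{-2ak}$ for all $k$. Since $a<1$, (15) gives
$$E\omega_I^2(X)\le\sum_k2^{-2ak}\min(1,4^{k+1}|I|^2)\le K|I|^{2a}.$$

For (c), take $\pi_k=2^{-2ak}/(k+2)^2$ for all $k$. Then $EG^p\le4\sum_k(k+2)^{-2}<\infty$.

In each case the assertion follows from (17), because $n^{-1/3}=o(r_n/\log n)$. ∎

#### Proof of Corollary 1

The upper bounds follow from Theorem 1 with $a=p\alpha/2$. When $p\alpha=2$, apply it with $a<1$ close to 1. The Wasserstein lower bound follows directly from Theorem 2(a).

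For the Prokhorov distance we use Strassen's theorem: if the distance is less than $\varepsilon$, then some coupling satisfies $P(\|U_n-Z_n\|>\varepsilon)\le\varepsilon$. For $\varepsilon=cr_n/2$ and large $n$, this contradicts Theorem 2(a). ∎

#### Proof of Theorem 3

Let $q_k=P(\log\Gamma>2^k)$. By monotonicity, (B2) is equivalent to $\sum_k2^{k/2}\sqrt{q_k}<\infty$.

*Sufficiency.* If $|I|\le\exp(-2^{k+1}/\alpha)$, then
$$\|\omega_I(X)\|_2\le\varepsilon_k:=\exp(-2^k)+\sqrt{q_k}.$$
By Lemma 1(a), the class $\{h_z\}$ is covered by $\exp(K2^k)$ brackets of size $8\varepsilon_k$ in $L^2(P\otimes P)$. Its bracketing integral is at most $K(1+\sum_k2^{k/2}\varepsilon_k)<\infty$, so the class is Donsker (Ossiander, 1987).

The empirical process of a Donsker class is asymptotically equicontinuous in mean (van der Vaart and Wellner, 1996, Lemma 2.3.11). Since $z\mapsto h_z$ is uniformly continuous into $L^2$, this also holds for the Euclidean distance between the points $z$.

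The estimator $\hat C$ is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ i.i.d. terms $h_z(X_i,X_j)$ (Hoeffding, 1963). Jensen's inequality therefore gives
$$\lim_{\delta\to0}\limsup_{n\to\infty}E\sup_{|z-z'|\le\delta}|U_n(z)-U_n(z')|=0 .$$
The finite-dimensional distributions converge to those of $Z$ by Lemma 1(b) and the central limit theorem. This proves weak convergence.

*Necessity.* Let $\pi_k=q_k-q_{k+1}$. Since $\sqrt{q_k}\le\sum_{j\ge k}\sqrt{\pi_j}$, failure of (B2) implies $\sum_k2^{k/2}\sqrt{\pi_k}=\infty$.

On the event $2^k<\log\Gamma\le2^{k+1}$, $k\ge1$, draw $Y$ uniformly from $\{2^{k-1},\dots,2^k-1\}$. With independent fair signs $\epsilon,\epsilon'$, put
$$X(t)=\tfrac18\{\epsilon+\epsilon'\sin(2\pi2^Yt)\}.$$
If $\log\Gamma\le2$, put $X=0$ and $Y=0$. Then $G\le2^Y\le\Gamma$.

The function $U_n(0,\cdot)$ is a constant plus a finite sum $\sum_{j\ge1}u_{nj}\sin(2\pi2^jt)$. Sidon's theorem on lacunary series (Zygmund, 1959, Chapter VI) states that the supremum norm of such a function is at least $c\sum_j|u_{nj}|$, with an absolute constant $c>0$.

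For each fixed $j_0$, the coefficients $u_{n1},\dots,u_{nj_0}$ converge jointly to independent centered normal variables with standard deviations $\varsigma_j=P(Y=j)^{1/2}/64$. Moreover,
$$\sum_{j\ge1}\varsigma_j=\frac1{64}\sum_{k\ge1}2^{(k-1)/2}\sqrt{\pi_k}=\infty .$$
The absolute values of the limiting normal variables therefore have an almost surely infinite sum. Letting first $n$ and then $j_0$ tend to infinity shows that $\|U_n\|\to\infty$ in probability. ∎
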